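# Multiple-Quantile Tests for Structural Changes in Volatility Matrices of Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wu, Xiao and Zhang (2026) show that a multiple-quantile statistic for volatility stability is asymptotically standard normal when the dimension $d$ is fixed, and leave growing dimension open. We determine its null limit for every sequence of dimensions. At their recommended tuning rates, the limit is standard normal if and only if $hR_T\to0$, where $h$ is the bandwidth and $R_T$ is the effective rank of the long-run covariance of the quantile scores. At this threshold the limit is a shifted normal, and beyond it the statistic diverges to $-\infty$. The proof needs no moments, no densities and only polynomial mixing. For independent Gaussian coordinates the threshold is $d\asymp T^{1/5}$, and an explicit recentering restores normality for $d=o(T^{1/2})$. We also give a block permutation test whose level does not deteriorate with $d$ at a given mixing rate. Under Gaussian scale mixtures with arbitrarily heavy tails, it attains the minimax detection rate in Frobenius norm in every dimension.

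**JEL Codes:** C12, C14, C32.

**Keywords:** Structural change; High-dimensional volatility; Multiple quantiles; Effective rank; Minimax testing.

## 1 Introduction

Portfolio and risk calculations often treat the covariance matrix of returns as stable. Undetected shifts distort these calculations and can be mistaken for volatility persistence (Mikosch and Stărică, 2004). A useful stability test has to cope with serial dependence, heavy tails and a large number of assets at once.

Existing methods address these features only in part. Aue et al. (2009) allow serial dependence but use sample second moments. Hallin and Paindaveine (2008) test homogeneity of scatter without moments, for independent samples of fixed dimension. In high dimensions, Moen (2024) studies minimax detection of a covariance break in operator norm for independent sub-Gaussian data. Zhao and Feng (2026) derive limits of coordinatewise rank scans for independent observations with a weakly dependent Gaussian copula. Cai, Xu and Zhou (2026) allow serial dependence and target changes visible in sparse projections.

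The closest work is Wu, Wu, Xiao and Zhang (2026), henceforth WWXZ. They combine quantile scores of the products $u_{it}u_{jt}$ in a kernel-weighted $U$-statistic $\widehat U_T$. Their Theorem 1 gives $\widehat U_T\xrightarrow{d}\mathcal N(0,1)$ under the null, and their Theorem 3 gives local power at the rate $T^{-1/2}h^{-1/4}$. Both assume a fixed dimension, geometric mixing, and smooth marginal and conditional densities bounded away from zero. WWXZ name growing dimension as an open problem and expect it to require regularized estimators.

This paper treats that problem without regularization. Our main result is a necessary and sufficient condition for the normal limit of $\widehat U_T$, with no restriction on $d$ and no model for cross-sectional dependence. The obstruction is a centering term created by estimating the quantiles, and we show how to remove it. Theorem 1 of WWXZ is a special case. We then construct a block test for dimensions beyond the range of this correction. It retains the detection rate $T^{-1/2}h^{-1/4}$ in normalized Frobenius norm for every $d$, and we prove a matching lower bound over Hölder classes.

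Several ingredients come from earlier work. Centering terms in high-dimensional quadratic statistics are familiar from Bai and Saranadasa (1996) and Chen and Qin (2010). We use cumulant bounds of the type in Doukhan and León (1989), and dyadic chaining under mixing as in Rio (2017). Block permutations for change points are studied by Kirch (2007), and our power argument follows the two-moments method of Kim, Balakrishnan and Wasserman (2022). The lower bound uses the mixture method (Ingster and Suslina, 2003). The Frobenius rate for testing a single Gaussian covariance matrix is due to Cai and Ma (2013).

Section 2 defines the tests, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material that follows.

We write $\mathbb I$ for an indicator, $\mathbf 1$ for a vector of ones and $J=I_T-\mathbf 1\mathbf 1^\top/T$. The Frobenius, operator and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_{\max}$. Integrals without limits run over $(0,1)$. Positive constants $c,C$ may change between lines and never depend on $T$ or $d$.

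## 2 The Model and The Tests

### 2.1 Model Specification and Hypotheses

We observe
$$u_t=\Sigma(t/T)^{1/2}\varepsilon_t\in\mathbb R^d,\qquad t=1,\dots,T,$$
where $\Sigma(\cdot)$ is deterministic and positive definite and $\{\varepsilon_t\}$ is strictly stationary. The dimension, the path and the law of $\{\varepsilon_t\}$ may all depend on $T$. Let $\beta_T(\ell)$ be the $\beta$-mixing coefficients of $\{\varepsilon_t\}$. The null hypothesis $\mathbb H_0$ is that $\Sigma(\cdot)$ is constant.

### 2.2 The U-statistic Test and Its Recentering

Index the $p=d(d+1)/2$ pairs $i\le j$ by $e$, and put $X_t^e=u_{it}u_{jt}$. Let $\widehat G^e(\tau)$ be the sample $\tau$-quantile of $X_1^e,\dots,X_T^e$. The score vector $\widehat M^e(\tau)\in\mathbb R^T$ has entries $\tau-\mathbb I\{X_t^e\le\widehat G^e(\tau)\}$. Given a kernel $k$, a bandwidth $h$ and an integer lag $q\ge1$, define the $T\times T$ matrices
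$$A_{ts}=\frac{\mathbb I\{|t-s|>q\}}{T\sqrt h}\,k\Big(\frac{t-s}{Th}\Big),\qquad \Omega_{ts}=\frac1T\Big(1-\frac{|t-s|}q\Big)_+ .$$
For a quantile weight $w$, set
$$\widetilde\lambda_T=\sum_e\int\widehat M^e(\tau)^\top A\widehat M^e(\tau)\,w(\tau)\,d\tau,\qquad 
\widehat\Theta^{ef}(\tau,\tau')=\widehat M^e(\tau)^\top J\Omega J\widehat M^f(\tau').$$
Under $\mathbb H_0$, let $G^e$ be the quantile function of $X^e_t$. Then $\widehat\Theta$ is the Bartlett estimator of
$$\Theta^{ef}(\tau,\tau')=\sum_{\ell\in\mathbb Z}\operatorname{Cov}\big(\mathbb I\{X_\ell^e\le G^e(\tau)\},\,\mathbb I\{X_0^f\le G^f(\tau')\}\big).$$
For such an array, write
$$\operatorname{tr}\Theta=\sum_e\int\Theta^{ee}(\tau,\tau)w(\tau)\,d\tau,\qquad 
\|\Theta\|^2=\sum_{e,f}\iint\Theta^{ef}(\tau,\tau')^2w(\tau)w(\tau')\,d\tau\,d\tau'.$$
The *effective rank* is $R_T=(\operatorname{tr}\Theta)^2/\|\Theta\|^2$.

The WWXZ statistic and our recentered version are
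$$\widehat U_T=\frac{\widetilde\lambda_T}{\sqrt2\,\|A\|_F\|\widehat\Theta\|},\qquad 
\widehat U_T^c=\frac{\widetilde\lambda_T+c_T\operatorname{tr}\widehat\Theta}{\sqrt2\,\|A\|_F\|\widehat\Theta\|},\qquad c_T=\frac{\mathbf 1^\top A\mathbf 1}{T}.$$
Both tests reject for large values.

**Remark 1.** Informally, estimated scores sum to almost zero over time, which makes even distant scores negatively correlated. Deleting nearby pairs does not remove this effect, and the added term offsets it. That term is nonnegative, so the recentered test rejects whenever the original test does.

### 2.3 A Block Test for Arbitrary Dimension

Divide rescaled time into $K\ge2$ windows $\mathcal W_k=((k-1)/K,k/K]$. Put $\nu=\lfloor(\lfloor T/K\rfloor/q-1)/2\rfloor$ and assume $\nu\ge2$. Cut the observations in each window into consecutive stretches of length $q$, and keep stretches $3,5,\dots,2\nu+1$. This gives $n=K\nu$ blocks.

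The first $q$ observations form a pilot sample. Let $\check G_i(\tau)$ be the pilot $\tau$-quantile of $u_{it}^2$. The score of observation $t$ is
$$\Big(\{\operatorname{sgn}(u_{it}u_{jt})\}_{i<j},\ \{\mathbb I(u_{it}^2\le\check G_i(\cdot))\}_{i\le d}\Big)\in\mathbb R^{p-d}\oplus L^2(w)^d .$$
Let $Y_i$ be the average score in block $i$, and define
$$\widehat S_T=\sum_{i\ne j}\omega_{ij}\langle Y_i,Y_j\rangle,\qquad 
\omega_{ij}=\begin{cases}1/\{K\nu(\nu-1)\},& i,j\text{ in the same window},\\ -1/\{K(K-1)\nu^2\},&\text{otherwise},\end{cases}$$
with $\omega_{ii}=0$.

Fix $L$ such that $\alpha(L+1)$ is a positive integer. Recompute the statistic for $L$ independent uniform permutations of the blocks. Reject if $\widehat S_T$ is among the $\alpha(L+1)$ largest of the $L+1$ values, breaking ties at random.

**Remark 2.** We use signs off the diagonal because the magnitudes of different products are dependent. In the two examples of Corollary 1 below, $\|\Theta\|$ has order $d^{3/2}$ and $d^2$. The corresponding norm for the present score is $O(d)$.

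## 3 Asymptotic Theory

### 3.1 Asymptotic null distribution

The following conditions are imposed under $\mathbb H_0$.

**Assumption 1.** (a) There is a fixed nonincreasing sequence $b$, with $b(0)=1$ and $\sum_\ell\ell^6b(\ell)<\infty$, that bounds the $\beta$-mixing coefficients of every subvector of at most eight coordinates of $\{u_t\}$. (b) $h^{-1/2}\beta_T(\lceil Th\rceil)\to0$.

**Assumption 2.** Each $X_t^e$ has a continuous distribution function, and $\operatorname{tr}\Theta\ge c_0p$ for a fixed $c_0>0$.

**Assumption 3.** The kernel $k$ is a symmetric Lipschitz density supported on $[-1,1]$. The weight $w:(0,1)\to[0,1]$ is fixed and measurable, with $\int w>0$. Moreover, $h\to0$ and $q/(Th)\to0$.

Assumption 1 asks for uniform mixing only of small subvectors. With $h\asymp T^{-1/5}$, it covers $d$ independent copies of a geometrically mixing series whenever $\log d=o(Th)$. Assumption 2 keeps the average long-run variance of the scores away from zero. For independent observations this is automatic, since $\operatorname{tr}\Theta=p\theta_0$ with $\theta_0=\int\tau(1-\tau)w(\tau)\,d\tau$. Assumption 3 allows both trimmed and untrimmed quantile ranges. The bound $w\le1$ is only a normalization.

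Put $\kappa=\int_{-1}^1k^2$ and
$$\eta_T=\frac1{\sqrt T}+\frac1{Th}+\frac1{q^2}+\frac{q\log^4T}{T}+\frac1h\Big(\sum_{\ell>q}b(\ell)\Big)^2 .$$
At the rates $h\asymp T^{-1/5}$ and $q\asymp T^{1/3}$ recommended by WWXZ, $\eta_T\asymp T^{-1/2}=o(h)$.

**Theorem 1.** *Suppose $\mathbb H_0$ and Assumptions 1–3 hold, and let $d=d_T$ be arbitrary.*

*(a) If $R_T\eta_T\to0$, then $\widehat U_T^c\xrightarrow{d}\mathcal N(0,1)$ and*
$$\widehat U_T=\widehat U_T^c-\{1+o_p(1)\}\sqrt{hR_T/(2\kappa)} .$$

*(b) If $\eta_T=o(h)$, then*
$$\widehat U_T\xrightarrow{d}\mathcal N(0,1)\quad\text{if and only if}\quad hR_T\to0 .$$
*More precisely, $\widehat U_T\xrightarrow{d}\mathcal N(-\sqrt{\gamma/(2\kappa)},1)$ if $hR_T\to\gamma<\infty$, and $\widehat U_T\xrightarrow{p}-\infty$ if $hR_T\to\infty$.*

Under the assumptions of WWXZ, $R_T$ is constant and $\eta_T\to0$. Part (a) therefore recovers their Theorem 1, and shows that its density conditions and geometric mixing are unnecessary.

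The proof has two stages. We first replace estimated quantiles by true ones, at a cost of $O(T^{-1/4})$ per entry in $L^1$. This step uses no Bahadur representation, and its errors can be added over arbitrarily many entries. We then prove a central limit theorem for the resulting quadratic form, in which the dimension enters only through $R_T$.

**Corollary 1.** *Let the conditions of Theorem 1 hold with $h\asymp T^{-1/5}$ and $q\asymp T^{1/3}$.*

*(a) Whatever the cross-sectional dependence, $R_T\le Cd^2$. Hence $\widehat U_T$ is asymptotically standard normal for $d=o(T^{1/10})$, and $\widehat U_T^c$ for $d=o(T^{1/4})$.*

*(b) If the $u_t$ are i.i.d. $\mathcal N(0,I_d)$, then $R_T\asymp d$. Hence $\widehat U_T$ is asymptotically standard normal if and only if $d=o(T^{1/5})$, whereas $\widehat U_T^c$ is so for all $d=o(T^{1/2})$.*

*(c) Suppose the $u_t=\sigma_tz_t$ are i.i.d., where $z_t\sim\mathcal N(0,I_d)$ and $\sigma_t>0$ is independent of $z_t$ with a fixed nondegenerate law. Then $R_T=O(1)$, and both statistics are asymptotically standard normal for every sequence $d_T$.*

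Part (c) includes the spherical $t$ and Cauchy laws. A common volatility factor thus protects the normal approximation in any dimension.

The block test needs none of Assumptions 1–3.

**Theorem 2.** *Under $\mathbb H_0$, for every $d$ and every stationary law, the rejection probability of the block test differs from $\alpha$ by at most $T\beta_T(q)/(2q)$.*

### 3.2 Asymptotic Power

We measure departures in the volatility matrix itself. Let $\|\cdot\|_*=\|\cdot\|_F/\sqrt d$, so that $\|I_d\|_*=1$. With $\overline\Sigma=\int\Sigma(r)\,dr$, define
$$\Delta(\Sigma)^2=\int\|\Sigma(r)-\overline\Sigma\|_*^2\,dr,\qquad 
\operatorname{osc}_K(\Sigma)^2=\frac1K\sum_{k=1}^K\sup_{r,r'\in\mathcal W_k}\|\Sigma(r)-\Sigma(r')\|_*^2 .$$
Fix $\Lambda>1$ and $C_H>0$. Let $\mathcal S$ be the class of measurable paths with eigenvalues in $[\Lambda^{-1},\Lambda]$. Let $\mathcal S_s\subset\mathcal S$ contain those with $\|\Sigma(r)-\Sigma(r')\|_*\le C_H|r-r'|^s$.

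**Assumption 4.** The innovations are $\varepsilon_t=\sigma_tz_t$, where the $z_t$ are i.i.d. $\mathcal N(0,I_d)$. For each $t$, the scalar $\sigma_t>0$ is independent of $z_t$ and has a fixed law. Also, $\sum_\ell\beta_T(\ell)\le C$, and $w$ is as in Assumption 3.

The factor $\sigma_t$ may depend on past innovations and need not have any moments.

**Theorem 3.** *(a) Suppose Assumption 4 holds, $qK/T\to0$ and $T\beta_T(q)/q\to0$. For each $\epsilon>0$ there is a constant $C_*$ with the following property. For all large $T$, whatever $d$, the block test has power at least $1-\epsilon$ at every $\Sigma\in\mathcal S$ satisfying*
$$\Delta(\Sigma)\ge C_*\{\operatorname{osc}_K(\Sigma)+K^{1/4}T^{-1/2}\}.$$

*(b) Let $s\in(1/4,1]$ and let the $\varepsilon_t$ be i.i.d. $\mathcal N(0,I_d)$. For each $\epsilon>0$ there is $c_*>0$ with the following property. For all large $T$ and all $d\ge2$, every level-$\alpha$ test has power at most $\alpha+\epsilon$ at some $\Sigma\in\mathcal S_s$ with $\Delta(\Sigma)\ge c_*T^{-2s/(4s+1)}$.*

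With $h=1/K$, the second term in (a) is the local rate $T^{-1/2}h^{-1/4}$ of WWXZ. It now holds in every dimension, and the path may have exact jumps.

On $\mathcal S_s$ we have $\operatorname{osc}_K\le C_HK^{-s}$, so $K=\lceil T^{2/(4s+1)}\rceil$ gives detection at the rate $T^{-2s/(4s+1)}$. Under uniformly geometric mixing, a large multiple of $\log T$ is an admissible $q$ for every $s>1/4$. By (b), this rate is minimax optimal in every dimension $d\geq2$, and heavy tails cost at most a constant factor.

## 4 Conclusion

The null behavior of the multiple-quantile statistic is governed by the product of bandwidth and effective rank. Its normal limit holds exactly when this product vanishes, and recentering extends the limit well beyond that threshold. The block test covers arbitrary dimensions and attains the minimax rate under Gaussian scale mixtures.

We do not claim that the condition $R_T\eta_T\to0$ is necessary for the recentered statistic. Data-driven tuning, sharp power constants and finite-sample performance are also not studied here.

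## Supplementary Material: Proofs

We use the following coupling fact, which follows by induction from the definition of $\beta$-mixing (see Yu, 1994). If $n+1$ stretches of the process are separated by lags of at least $\ell$, their joint law is within total variation distance $n\beta_T(\ell)$ of the product of their marginal laws.

### A. Preliminary bounds

Sections A–C assume $\mathbb H_0$ and Assumptions 1–3. Put $m=Th$, $B=JAJ$ and $D=B-A$, and let $a_t$ be the row sums of $A$. Direct calculation gives
$$\|A\|_F^2\to\kappa,\qquad c_T\sim\sqrt h,\qquad \|A\|_{\max}\le\frac C{T\sqrt h},\qquad 0\le a_t\le C\sqrt h,\qquad D_{ts}=\frac{c_T-a_t-a_s}T. \tag{1}$$
In particular, $\operatorname{tr}D=-c_T$ and $\|D\|_F^2\le Ch$.

Let $U_t^e$ be the probability integral transform of $X_t^e$, which is uniform. Define $\xi^e(x)\in\mathbb R^T$ by $\xi_t^e(x)=x-\mathbb I\{U_t^e\le x\}$. For $I=(x,y]$, write $\xi^e(I)=\xi^e(y)-\xi^e(x)$. We drop the superscript when only one entry is involved.

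Set $\Gamma_\ell^{ef}(x,y)=E\xi_\ell^e(x)\xi_0^f(y)$, so that $\Theta=\sum_\ell\Gamma_\ell$ and $|\Gamma_\ell^{ef}|\le b(|\ell|)$. Moving one argument by $\delta$ changes $\Gamma^{ef}_\ell$ by at most $\min\{\delta,b(|\ell|)\}$. Since $\sum\sqrt{b(\ell)}<\infty$,
$$|\Theta^{ef}|\le C,\qquad|\Theta^{ef}(x,y)-\Theta^{ef}(x',y')|^2\le C(|x-x'|+|y-y'|). \tag{2}$$
Thus $\operatorname{tr}\Theta\asymp p$ and $R_T\asymp p^2/\|\Theta\|^2\ge c$.

Let $Z_t$ be a subvector of at most eight coordinates of $u_t$. For times $t_1,\dots,t_j$, let $P_S$ be the law of $(Z_{t_i})_{i\in S}$. Define the signed measure
$$\mathcal K_{t_1\dots t_j}=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{S\in\pi}P_S,$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. The integral of a product function against this measure is the joint cumulant of its factors.

**Lemma 1.** *(a) For $2\le j\le8$, $\sum_{\ell_2,\dots,\ell_j}\|\mathcal K_{0,\ell_2,\dots,\ell_j}\|_{TV}\le C$.*

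*(b) Let $\phi_i,\psi_i$ be finitely many bounded centered functions of $Z_t$. If $\sum_i\phi_i(z)^2\le C$ for all $z$, then every $y\in\mathbb R^T$ satisfies*
$$\sum_i\operatorname{Var}\sum_ty_t\phi_i(Z_t)\le C\|y\|_2^2.$$
*If $\sum_i\phi_i(z)^2\psi_i(z')^2\le C$ for all $z,z'$, then every matrix $H$ satisfies*
$$\sum_i\operatorname{Var}\sum_{t,s}H_{ts}\phi_i(Z_t)\psi_i(Z_s)\le C\|H\|_F^2 .$$

*Proof.* (a) Split the ordered times at their largest gap $\ell$. Replace each $P_S$ by the product of its marginals on the two sides. This changes $\mathcal K$ by at most $Cb(\ell)$ in total variation. The result is zero, because cumulants across two independent groups vanish. At most $C(\ell+1)^{j-2}$ lag configurations have largest gap $\ell$, and Assumption 1(a) applies.

(b) The function $\Phi=\sum_i\phi_i(z_1)\psi_i(z_2)\phi_i(z_3)\psi_i(z_4)$ is bounded, by Cauchy–Schwarz. The second sum of variances equals
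$$\sum_{t,s,t',s'}H_{ts}H_{t's'}\int\Phi\,d\big(\mathcal K_{tt'}\otimes\mathcal K_{ss'}+\mathcal K_{ts'}\otimes\mathcal K_{st'}+\mathcal K_{tst's'}\big), \tag{3}$$
where the integral is over the sample space and each measure acts on the corresponding arguments. Fix the lags inside each $\mathcal K$. The remaining sum of $|H_{ts}H_{t's'}|$ is at most $\|H\|_F^2$, again by Cauchy–Schwarz. Now sum over the lags using (a). The linear bound follows in the same way from $\mathcal K_{ts}$. ∎

Let $v$ be the power of two in $[\sqrt T,2\sqrt T)$. Put $x_j=j/v^2$ for $0\le j\le v^2$, and let $N_j$ count the $U_t$ in the cell $(x_{j-1},x_j]$. Define $Q(x)=\xi(x)^\top B\xi(x)$. A superscript $\circ$ means that the expectation at a fixed argument has been subtracted.

**Lemma 2.** *(a) $E\sum_jN_j^3\le CT$.*

*(b) For every vector $y$ and matrix $H$,*
$$E\max_j\{y^\top\xi(x_j)\}^2\le C\|y\|_2^2\log^2T,\qquad E\max_{i,j}\big[\{\xi^e(x_i)^\top H\xi^f(x_j)\}^\circ\big]^2\le C\|H\|_F^2\log^4T .$$

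*(c) For disjoint intervals $(y_i,y_i']$, $\sum_iE\{Q^\circ(y_i')-Q^\circ(y_i)\}^2\le C$.*

*Proof.* (a) Take three ordered times whose two gaps are $\ell_1\le\ell_2$, in either order. Decoupling first at the larger gap shows that they share a cell with probability at most $b(\ell_2)+T^{-1}\{b(\ell_1)+T^{-1}\}$. Sum over all triples.

(b) For disjoint intervals $I$, we have $\sum_I\xi_t(I)^2\le\sum_I|\xi_t(I)|\le2$. Each $(0,x_j]$ is a disjoint union of dyadic intervals of distinct lengths, chosen from $O(\log T)$ possible lengths. Apply Cauchy–Schwarz over lengths, or pairs of lengths. Then bound each term by the sum over all dyadic intervals of those lengths, and use Lemma 1(b).

(c) We have $Q(y_i')-Q(y_i)=\xi((y_i,y_i'])^\top B\{\xi(y_i)+\xi(y_i')\}$. Lemma 1(b) applies, and $\|B\|_F\le\|A\|_F\le C$. ∎

### B. The effect of estimating the quantiles

Fix an entry. Let $\widehat F$ and $\widehat g$ be the empirical distribution and quantile functions of the $U_t$. Almost surely, $\widehat M_t(\tau)=\tau-\mathbb I\{U_t\le\widehat g(\tau)\}$. Let $g(\tau)$ be $\widehat g(\tau)$ rounded up to the grid $\{x_j\}$. Then $g(\tau)=x_j$ exactly when $\tau\in(\widehat F(x_{j-1}),\widehat F(x_j)]$, an interval of length $N_j/T$.

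Because $\{J\xi(x)\}_t=\widehat F(x)-\mathbb I\{U_t\le x\}$, on this interval we have
$$\widehat M(\tau)=J\xi(g(\tau))+\delta(\tau),\qquad|\delta_t(\tau)|\le\frac{N_j}T+\mathbb I\{x_{j-1}<U_t\le x_j\},\qquad\|\delta(\tau)\|_1\le2N_j. \tag{4}$$
Also, $E\{\widehat F(x)-x\}^2\le C/T$ and $\int|\widehat g(\tau)-\tau|\,d\tau=\int|\widehat F(x)-x|\,dx$. Hence
$$E\int|g(\tau)-\tau|\,d\tau\le CT^{-1/2}. \tag{5}$$

For a symmetric matrix $H$, define
$$W_H=\sum_e\int\{\xi^e(\tau)^\top H\xi^e(\tau)\}^\circ\,w(\tau)\,d\tau .$$

**Lemma 3.** $E|\widetilde\lambda_T-W_B+c_T\operatorname{tr}\Theta|\le Cp\sqrt{\eta_T}$.

*Proof.* It suffices to bound the contribution of each entry by $C\sqrt{\eta_T}$.

*Step 1: rounding.* By (4),
$$\widehat M^\top A\widehat M-Q(g)=2\delta^\top AJ\xi(g)+\delta^\top A\delta .$$
Put $V_t=\max_j|\{AJ\xi(x_j)\}_t|$ and $S=T^{-1}\sum_jN_j^3$. Note that $S$ is the average over $t$ of the squared count of the cell containing $U_t$. Cauchy–Schwarz gives
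$$\int|\delta^\top AJ\xi(g)|\,d\tau\le\sum_j\frac{N_j}T\sum_t\Big(\frac{N_j}T+\mathbb I\{x_{j-1}<U_t\le x_j\}\Big)V_t\le2\Big(\frac ST\sum_tV_t^2\Big)^{1/2}.$$
Moreover, $\int|\delta^\top A\delta|\,d\tau\le4\|A\|_{\max}S$. Lemma 2 gives $ES\le C$ and $E\sum_tV_t^2\le C\log^2T$. Therefore
$$E\int|\widehat M^\top A\widehat M-Q(g)|\,d\tau\le CT^{-1/2}\log T .$$

*Step 2: the centered part.* Let $Q_v(x)=Q^\circ(\lceil vx\rceil/v)$. We pass from $Q^\circ(g)$ to $Q_v(g)$, then to $Q_v$, and then to $Q^\circ$.

The intervals $(x_j,\lceil vx_j\rceil/v]$ split into $v$ families of disjoint intervals. By Lemma 2(a) and (c),
$$E\int|Q^\circ(g)-Q_v(g)|\,d\tau\le\Big(E\sum_j\frac{N_j^2}{T^2}\Big)^{1/2}\Big(\sum_jE\{Q^\circ(x_j)-Q_v(x_j)\}^2\Big)^{1/2}\le C\sqrt{v/T}.$$

Let $\varsigma_i$ be the jump of $Q_v$ at $i/v$, so that $\sum_iE\varsigma_i^2\le C$. We have $g(\tau)>i/v$ if and only if $\tau>\widehat F(i/v)$. Thus
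$$E\int|Q_v(g(\tau))-Q_v(\tau)|\,d\tau\le\sum_{i=1}^{v-1}E\big[|\varsigma_i|\,|\widehat F(i/v)-i/v|\big]\le C\sqrt{v/T}.$$

Finally, apply Lemma 2(c) to the intervals $(i/v-y,i/v]$ and integrate over $0<y<1/v$. This gives $E\int(Q_v-Q^\circ)^2\le C/v$. The three bounds together yield
$$E\int|Q^\circ(g(\tau))-Q^\circ(\tau)|\,d\tau\le CT^{-1/4}.$$

*Step 3: the mean.* We have $EQ(x)=\sum_{t,s}(A_{ts}+D_{ts})\Gamma^{ee}_{t-s}(x,x)$. The part involving $A$ is at most $Ch^{-1/2}\sum_{\ell>q}b(\ell)$ in absolute value. By (1), the $\ell$th diagonal of $D$ sums to $-c_T+O(|\ell|\sqrt h/T)$. Hence
$$\sup_x|EQ(x)+c_T\Theta^{ee}(x,x)|\le C\sqrt{\eta_T}.$$
By (2) and (5), replacing $\Theta^{ee}(g(\tau),g(\tau))$ with $\Theta^{ee}(\tau,\tau)$ costs at most $CT^{-1/4}$ in integrated expectation. Combining the three steps proves the lemma. ∎

**Lemma 4.** $E\|\widehat\Theta-\Theta\|^2+E(\operatorname{tr}\widehat\Theta-\operatorname{tr}\Theta)^2\le Cp^2\eta_T$.

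*Proof.* Fix $e,f$ and put $\Xi(x,y)=\xi^e(x)^\top J\Omega J\xi^f(y)$. We pass from $\widehat\Theta^{ef}(\tau,\tau')$ to $\Theta^{ef}(\tau,\tau')$ in four steps, and bound the expected integrated square of each error.

First, the absolute row sums of $J\Omega J$ are at most $Cq/T$. By (4),
$$|\widehat\Theta^{ef}(\tau,\tau')-\Xi(g^e(\tau),g^f(\tau'))|\le\frac{Cq}T\{\|\delta^e(\tau)\|_1+\|\delta^f(\tau')\|_1\}.$$
By Lemma 2(a), this contributes at most $Cq^2/T^2$.

Second, $\|J\Omega J\|_F^2\le2q/T$. By Lemma 2(b), $\Xi^\circ$ contributes at most $C(q/T)\log^4T$.

Third, the entries of $J\Omega J-\Omega$ are $O(q/T^2)$, and the $\ell$th diagonal of $\Omega$ sums to $1+O(|\ell|/q)$. Hence $|E\Xi-\Theta^{ef}|\le C(1/q+q/T)$ uniformly.

Fourth, replacing $(g^e(\tau),g^f(\tau'))$ by $(\tau,\tau')$ in $\Theta^{ef}$ contributes at most $CT^{-1/2}$, by (2) and (5).

All four bounds also hold for integration along $\tau=\tau'$ with $e=f$. Summing over entries finishes the proof. ∎

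### C. Proofs of Theorem 1 and Corollary 1

**Lemma 5.** *For every $d$, $\operatorname{Var}W_B\le C(\|\Theta\|^2+p^2/m)$. If $R_T\eta_T\to0$, then $W_B/\|\Theta\|\xrightarrow{d}\mathcal N(0,2\kappa)$.*

*Proof.* Place $n_0=\lfloor T/(N+\lceil m\rceil)\rfloor$ intervals of length $N=\lceil T\sqrt h\rceil$ in $\{1,\dots,T\}$, separated by gaps of length $\lceil m\rceil$. Then $n_0\sim h^{-1/2}$. Let $A_i$ keep the entries of $A$ with both indices in the $i$th interval, and put $A_0=A-\sum_{i\ge1}A_i$. The matrix $A_0$ has $O(T\sqrt h)$ nonzero rows, each of squared norm $O(1/T)$. Hence
$$B=D+A_0+\sum_{i\ge1}A_i,\qquad\|D\|_F^2+\|A_0\|_F^2\to0,\qquad\sum_{i\ge1}\|A_i\|_F^2\to\kappa. \tag{6}$$

*Variances.* Let $H$ be any of $D,A_0,A_1,\dots$, extended by zero to $\mathbb Z^2$. Let $N_H$ be its number of nonzero rows, and put $(\nabla H)_{ts}=H_{ts}-H_{t-1,s}$. Then
$$\|\nabla H\|_F^2+N_H\|H\|_{\max}^2\le\frac{CN_H}{Tm}. \tag{7}$$
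For the $A_i$, this holds because $k$ is Lipschitz and each column has a bounded number of cutoffs. For $D$, use (1) and $|a_t-a_{t-1}|\le2\|A\|_{\max}$.

Expand $\operatorname{Var}W_H$ in cumulants, as in (3). The fourth cumulants contribute $O(p^2N_H\|H\|_{\max}^2)$, by Lemma 1(a). The pairings contribute $2\Pi(H)$, where
$$\Pi(H)=\sum_{\ell,\ell'}\langle\Gamma_\ell,\Gamma_{\ell'}\rangle\sum_{t,s}H_{ts}H_{t-\ell,s-\ell'}$$
and the inner product is the one associated with $\|\cdot\|$. The inner sum equals
$$\|H\|_F^2-\tfrac12\sum_{t,s}(H_{ts}-H_{t-\ell,s-\ell'})^2=\|H\|_F^2+O\{(|\ell|+|\ell'|)^2\|\nabla H\|_F^2\}.$$
Since $\|\Gamma_\ell\|\le pb(|\ell|)$, it follows from (7) that both $\operatorname{Var}W_H$ and $2\Pi(H)$ equal
$$2\|H\|_F^2\|\Theta\|^2+O\{p^2N_H/(Tm)\}. \tag{8}$$
The same argument applies to $H=A$. Together with the case $H=D$, this proves the first claim.

Now assume $R_T\eta_T\to0$, so that $p^2/m=o(\|\Theta\|^2)$ and $p^4/T=o(\|\Theta\|^4)$. By (6) and (8),
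$$W_D+W_{A_0}=o_p(\|\Theta\|),\qquad\sum_{i\ge1}\operatorname{Var}W_{A_i}\sim2\kappa\|\Theta\|^2 .$$

*Fourth moments.* Take $H=A_i$ with $i\ge1$. We use the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2). It writes the joint cumulant of four products of two variables as a sum of products of cumulants. The sum runs over the partitions of the eight variables that connect all four pairs. Partitions with a singleton vanish, since the scores are centered.

Let $\mathbf C$ be the covariance operator of all the scores $\xi_t^e(\cdot)\in L^2(w)$, and let $\mathbf G=\mathbf C^{1/2}(H\otimes I)\mathbf C^{1/2}$. This operator is self-adjoint, and $\operatorname{tr}\mathbf G^2=\Pi(H)$. Each of the 48 connected partitions into pairs contributes $\operatorname{tr}\mathbf G^4\le\Pi(H)^2$.

Every other partition has at most three parts. Fix the lags within each part. The first part has at most $N$ positions. By connectedness and the band structure of $H$, each further part has at most $2m+1$ positions. Sum over the lags by Lemma 1(a), and then over the $p^4$ choices of four entries. The contribution is at most $Cp^4Nm^2\|H\|_{\max}^4\le Cp^4N/T^2$.

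The fourth moment is the fourth cumulant plus three times the squared variance. By (8),
$$\sum_{i\ge1}EW_{A_i}^4\le C\|\Theta\|^4/n_0+Cp^4/T=o(\|\Theta\|^4).$$
By the coupling fact and Assumption 1(b), the $W_{A_i}$ may be treated as independent, with vanishing error in total variation. Lyapunov's theorem completes the proof. ∎

**Proof of Theorem 1.** For every $d$, Lemmas 3 and 4 give
$$\begin{gathered}\widetilde\lambda_T=W_B-c_T\operatorname{tr}\Theta+O_p(p\sqrt{\eta_T}),\\ \operatorname{tr}\widehat\Theta=\operatorname{tr}\Theta+O_p(p\sqrt{\eta_T}),\qquad\|\widehat\Theta\|=\|\Theta\|+O_p(p\sqrt{\eta_T}).\end{gathered} \tag{9}$$
If $R_T\eta_T\to0$, then $p\sqrt{\eta_T}=o(\|\Theta\|)$. Part (a) follows from (9), Lemma 5 and (1).

Let $\eta_T=o(h)$. If $hR_T\to\gamma<\infty$, then $R_T\eta_T\to0$, and (a) gives the stated limit.

If $hR_T\to\infty$, then $\|\Theta\|+p\sqrt{\eta_T}=o(p\sqrt h)$. By (9) and the variance bound in Lemma 5,
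$$\widetilde\lambda_T\le-\{c_0+o_p(1)\}p\sqrt h,\qquad\|\widehat\Theta\|=o_p(p\sqrt h).$$
Hence $\widehat U_T\xrightarrow{p}-\infty$, where a negative number divided by zero is read as $-\infty$.

Finally, if $hR_T$ does not tend to zero, a subsequence converges in $(0,\infty]$. Along it the limit is not standard normal. ∎

WWXZ assume continuity only near the quantiles on which $w$ is supported. For fixed $d$, that case is also covered. The proof uses only the sequences $U_t^e$, so we may take these to be probability integral transforms with independent randomization at atoms. The mixing bounds are preserved. With probability tending to one, the relevant sample quantiles lie in the region of continuity, and the statistics are then unchanged.

**Proof of Corollary 1.** (a) By Assumption 2 and (2), at least $cp$ entries satisfy $\int\Theta^{ee}(\tau,\tau)w(\tau)\,d\tau\ge c_0/2$. For each such entry, the set where $\Theta^{ee}(\tau,\tau)\ge c_0/4$ has $w$-measure at least $c$. By (2), we can cut $(0,1)$ into a bounded number of intervals $I$ such that $\Theta^{ee}$ oscillates by at most $c_0/8$ on each $I\times I$. One of these intervals meets the set in $w$-measure at least $c$. Thus the entry contributes at least $c$ to $\|\Theta\|^2$, and $R_T\le Cp$.

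(b) Entries with disjoint indices are independent, so $\|\Theta\|^2\le Cd^3$. There are $d(d-1)(d-2)$ ordered pairs of off-diagonal entries sharing exactly one index. For each of them,
$$\Theta^{ef}(\tau,\tau')=\operatorname{Cov}\big[\Phi_0\{G^e(\tau)/|z|\},\Phi_0\{G^e(\tau')/|z|\}\big],$$
where $z$ is standard normal with distribution function $\Phi_0$. For $\tau,\tau'\ne1/2$, both arguments are strictly monotone in $|z|$, so the covariance is nonzero. Hence $\|\Theta\|^2\asymp d^3$.

(c) Take two off-diagonal entries with disjoint indices and condition on $\sigma_t$. For $\tau,\tau'\ne1/2$, their covariance is that of two strictly monotone functions of $\sigma_t$. It is nonzero and does not depend on $d$. Hence $\|\Theta\|^2\asymp d^4$.

The statements about limits follow from Theorem 1. ∎

### D. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Replacing the pilot and the $n$ blocks by independent copies changes probabilities by at most $n\beta_T(q)\le T\beta_T(q)/(2q)$. Given the pilot, the $Y_i$ are then i.i.d. The $L+1$ statistics are therefore exchangeable, and the randomized rank of $\widehat S_T$ is uniform. ∎

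**Lemma 6.** *Let $y\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[\Lambda^{-1},\Lambda]$. The covariance matrix of $\{\operatorname{sgn}(y_iy_j)\}_{i<j}$ has operator norm at most $C$, and hence Frobenius norm at most $Cd$.*

*Proof.* Put $\mathbf s=\operatorname{sgn}(y)$. We show that $\operatorname{Var}(\mathbf s^\top H\mathbf s)\le C\|H\|_F^2$ for every symmetric $H$ with zero diagonal. Write $y=y'+y''$ with independent $y'\sim\mathcal N(0,\Sigma-\Lambda^{-1}I)$ and $y''\sim\mathcal N(0,\Lambda^{-1}I)$. Given $y'$, the signs are independent. Their conditional means $\mathbf m_i=2\Phi_0(\sqrt\Lambda y_i')-1$ are odd and $\sqrt\Lambda$-Lipschitz.

The Gaussian Poincaré inequality states that $\operatorname{Var}f(y')\le\Lambda E\|\nabla f(y')\|_2^2$. Applied to linear functions of $\mathbf m$, it gives $\|E\mathbf m\mathbf m^\top\|_{op}\le\Lambda^2$. Hence $E\|H\mathbf m\|_2^2\le\Lambda^2\|H\|_F^2$. Applied to $E(\mathbf s^\top H\mathbf s\mid y')=\mathbf m^\top H\mathbf m$, it gives
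$$\operatorname{Var}(\mathbf m^\top H\mathbf m)\le4\Lambda^2E\|H\mathbf m\|_2^2 .$$
Conditional independence gives $\operatorname{Var}(\mathbf s^\top H\mathbf s\mid y')\le4\|H\mathbf m\|_2^2+2\|H\|_F^2$. The law of total variance finishes the proof. ∎

**Proof of Theorem 3(a).** By coupling, we may take the pilot and the blocks to be independent, at a cost of $o(1)$. We condition on the pilot.

*Step 1: the signal.* For a matrix $\Sigma$, let $\vartheta(\Sigma)$ collect its correlations $\varrho_{ij}$, $i<j$, and the numbers $\log\Sigma_{ii}$. Factor $\Sigma$ into its diagonal scale and its correlation matrix, and use $\|MM'\|_F\le\|M\|_F\|M'\|_{op}$ in both directions. On our eigenvalue range this gives
$$\|\vartheta(\Sigma)-\vartheta(\Sigma')\|_2\asymp\|\Sigma-\Sigma'\|_F .$$

The mean score $\mu(\Sigma)$ has components $(2/\pi)\arcsin\varrho_{ij}$ and $F_*\{\log\check G_i(\cdot)-\log\Sigma_{ii}\}$. Here $F_*$ is the distribution function of $\log(\sigma_t^2z_{1t}^2)$. Its density is bounded, continuous and strictly positive, because that of $\log z_{1t}^2$ is. Also, $|\varrho_{ij}|\le1-\Lambda^{-2}$. Hence, for every pilot,
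$$\|\mu(\Sigma)-\mu(\Sigma')\|\le C\|\Sigma-\Sigma'\|_F. \tag{10}$$

Fix a compact interval $\mathcal I\subset(0,1)$ of positive $w$-measure. Call coordinate $i$ *good* if $\check G_i(\mathcal I)\subset[C_1^{-1},C_1]$. The laws of $\log u_{it}^2$ are uniformly tight. Markov's inequality, applied to the pilot tail frequencies, shows that each coordinate is good with probability at least $1-\epsilon/8$ when $C_1$ is large. On the sign components and the good coordinates, increments of $\mu$ are at least $c$ times the corresponding increments of $\vartheta$.

For points $y_1,\dots,y_K$ of a Hilbert space, write $\operatorname{var}(y_k)=K^{-1}\sum_k\|y_k-\bar y\|^2$. The quantity $\operatorname{var}\{\vartheta(\Sigma(k/K))\}$ is a sum of nonrandom contributions from the components. By Markov's inequality, the bad coordinates carry at most half of it, with probability at least $1-\epsilon/4$. Fix a pilot in this event. Then
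$$\operatorname{var}\{\mu(\Sigma(k/K))\}\ge c\operatorname{var}\{\Sigma(k/K)\}\ge cd\{\Delta(\Sigma)-\operatorname{osc}_K(\Sigma)\}_+^2. \tag{11}$$

Let $\mu_i=EY_i$ and $\mathcal D=n^{-1}\sum_i\|\mu_i-\bar\mu\|^2$. Let $\mathcal D_w$ be the same average with each $\mu_i$ centered at its window mean. By (10), $\mathcal D_w\le Cd\operatorname{osc}_K(\Sigma)^2$. By (10), (11) and the triangle inequality, a large $C_*$ ensures
$$\mathcal D\ge cd\,\Delta(\Sigma)^2\ge cC_*^2\,d\sqrt K/T,\qquad\mathcal D_w\le\mathcal D/4, \tag{12}$$
where $c$ does not depend on $C_*$.

The matrix $\omega$ annihilates constants. It has eigenvalue $1/\{(K-1)\nu\}$ on contrasts between windows and $-1/\{n(\nu-1)\}$ on contrasts within windows. Therefore
$$E\widehat S_T\ge\mathcal D-2\mathcal D_w\ge\mathcal D/2,\qquad\|\omega\|_{op}\le2/n,\qquad\|\omega\|_F^2\le3K/n^2 .$$

*Step 2: the noise.* The sign scores depend only on $z_t$, so they are independent over time. By Lemma 6, the covariance of their block average has Hilbert–Schmidt norm at most $Cd/q$. The covariance of the quantile part has trace at most $Cd/q$, by mixing.

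For a centered random element $\zeta$ with an independent copy $\zeta'$, the Hilbert–Schmidt norm of its covariance is $\{E\langle\zeta,\zeta'\rangle^2\}^{1/2}$. Minkowski's inequality therefore bounds this norm for $\operatorname{Cov}Y_i$ by $\lambda=Cd/q$. Split $\widehat S_T-E\widehat S_T$ into its linear and quadratic parts, which are uncorrelated. Since $nq\asymp T$,
$$\operatorname{Var}\widehat S_T\le4\lambda\|\omega\|_{op}^2n\mathcal D+2\lambda^2\|\omega\|_F^2\le C\Big(\frac{d\mathcal D}T+\frac{d^2K}{T^2}\Big). \tag{13}$$

*Step 3: the permuted statistics.* Put $\Psi_{ij}=\langle Y_i-\bar\mu,Y_j-\bar\mu\rangle$. The rows of $\omega$ sum to zero, so a permuted statistic equals $\widehat S^\pi_T=\sum_{i\neq j}\omega_{ij}\Psi_{\pi(i)\pi(j)}$.

In its square, group the terms according to whether the two index pairs share two, one or no indices. The total coefficients of these groups are $2\|\omega\|_F^2$, $-4\|\omega\|_F^2$ and $2\|\omega\|_F^2$. Within each group, the expectation over $\pi$ is constant, and it is bounded in absolute value by the average of the $\Psi_{ij}^2$, $i\ne j$. For $i\ne j$, independence gives
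$$E\Psi_{ij}^2\le(\lambda+\|\mu_i-\bar\mu\|^2)(\lambda+\|\mu_j-\bar\mu\|^2).$$
Consequently,
$$E(\widehat S_T^\pi)^2\le16\|\omega\|_F^2(\lambda+\mathcal D)^2\le C\Big(\frac{d^2K}{T^2}+\frac{\mathcal D^2}{\nu^2}\Big). \tag{14}$$

The test rejects if $\widehat S_T>\mathcal D/4$ and all $L$ permuted values are at most $\mathcal D/4$. By (12)–(14) and Chebyshev's inequality, this fails with probability at most $C(L+1)(C_*^{-2}+\nu^{-2})$. Since $\nu\to\infty$, the bound is below $\epsilon/2$ for large $C_*$ and $T$. ∎

**Proof of Theorem 3(b).** Let $K=\lceil T^{2/(4s+1)}\rceil$, $d'=\lfloor d/2\rfloor$ and $\theta=c_1K^{-s}$, with $c_1$ small. Draw independent uniform signed permutation matrices $P_1,\dots,P_K$ of order $d'$. On $\mathcal W_k$, set
$$\Sigma(r)=I_d+\theta\sin(2\pi Kr)\begin{pmatrix}0&P_k\\P_k^\top&0\end{pmatrix},$$
adding a zero row and column to the last matrix if $d$ is odd.

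The eigenvalues lie in $[1-\theta,1+\theta]$, and $\Delta(\Sigma)^2=\theta^2d'/d\ge\theta^2/3$. Moreover,
$$\|\Sigma(r)-\Sigma(r')\|_*\le\theta\min(2\pi K|r-r'|,2)\le2\pi c_1|r-r'|^s .$$
For small $c_1$, every such path therefore belongs to $\mathcal S_s$ and has the required separation.

Let $f_H$ be the density of $\mathcal N(0,I+H)$. For small symmetric $H,H'$, Gaussian integration gives
$$\int_{\mathbb R^d} f_Hf_{H'}/f_0=\det(I-HH')^{-1/2}.$$
Put $y_t=\theta^2\sin^2(2\pi Kt/T)$. The chi-square divergence of the mixture from the null law at $\Sigma=I_d$ thus satisfies
$$1+\chi^2=\prod_{k=1}^KE\prod_{t/T\in\mathcal W_k}\det(I-y_tP)^{-1},$$
where $P$ is a uniform signed permutation matrix.

Fix a window and let $y=\sum_{t/T\in\mathcal W_k}y_t$. Then $y\le2\theta^2T/K\le2c_1^2K^{-1/2}\le1/2$. A cycle of $P$ of length $\ell$ contributes the factor $1\pm y_t^\ell$ to the determinant. The signs of different cycles are independent and symmetric. Averaging over the sign gives the cycle the weight
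$$\varphi_\ell=\tfrac12\prod_t(1-y_t^\ell)^{-1}+\tfrac12\prod_t(1+y_t^\ell)^{-1}.$$
Expanding in powers shows that $1\le\varphi_\ell\le\sum_{j\ge0}y^{2j\ell}$.

The cycle counts $n_\ell$ of a uniform permutation satisfy $E\prod_\ell\binom{n_\ell}{j_\ell}\le\prod_\ell(\ell^{j_\ell}j_\ell!)^{-1}$. Indeed, counting choices of disjoint cycles gives equality when $\sum\ell j_\ell\le d'$, and the left side is zero otherwise. By the binomial theorem,
$$E\prod_\ell\varphi_\ell^{n_\ell}\le\exp\Big(\sum_\ell\frac{\varphi_\ell-1}\ell\Big)\le e^{2y^2}.$$
Hence $1+\chi^2\le\exp(8c_1^4)$ for every $d\ge2$. For small $c_1$, the total variation distance between the mixture and the null law is at most $\epsilon$. The average power of any level-$\alpha$ test over these paths is then at most $\alpha+\epsilon$. ∎

## References

Aue, A., S. Hörmann, L. Horváth and M. Reimherr (2009). Break detection in the covariance structure of multivariate time series models. *Annals of Statistics* 37.

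Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statistica Sinica* 6.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Cai, L., M. Xu and Z. Zhou (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

Cai, T. T. and Z. Ma (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Annals of Statistics* 38.

Doukhan, P. and J. R. León (1989). Cumulants for stationary mixing random sequences and applications to empirical spectral density. *Probability and Mathematical Statistics* 10.

Hallin, M. and D. Paindaveine (2008). Optimal rank-based tests for homogeneity of scatter. *Annals of Statistics* 36.

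Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I., S. Balakrishnan and L. Wasserman (2022). Minimax optimality of permutation tests. *Annals of Statistics* 50.

Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. *Journal of Statistical Planning and Inference* 137.

Mikosch, T. and C. Stărică (2004). Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. *Review of Economics and Statistics* 86.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Wu, J., R. Wu, Z. Xiao and M. Zhang (2026). Robust nonparametric testing for structural changes in multivariate volatility via multiple quantiles. arXiv:2608.25310.

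Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.

Zhao, P. and L. Feng (2026). Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380.
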